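# How Much of the Rollout Improvement Does Multiagent Rollout Retain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiagent rollout replaces a minimization over the joint controls of $m$ agents by $m$ small minimizations, and is known to do no worse than its base policy. We ask what fraction of the one-step improvement of standard rollout it retains. We answer this for agents with finite control sets that are coupled through a convex, possibly nondifferentiable, function of their average contribution. If the base policy uses every control with probability at least $p$ and the agents act in random order, the fraction is at least $1-p^{p/(1-p)}$, up to an additive $O(m^{-1/2})$ error in cost. This constant is the best possible, and it equals $1/2$ for two equally likely controls. A fixed or greedily optimized order may retain almost nothing. For a deterministic base policy and quadratic coupling, the worst-case fraction is inversely logarithmic, and we find its leading constant. We deduce bounds relative to the optimal cost for discounted and linear-quadratic problems.

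## 1. PROBLEM FORMULATION - AGENTS COUPLED THROUGH AN AGGREGATE

Consider an $N$-stage dynamic programming problem with system $x_{k+1}=f_k(x_k,u_k,w_k)$ and stage costs $g_k$. The control is $u_k=(u_k^1,\ldots,u_k^m)$, where agent $\ell$ selects $u_k^\ell$ from a set with at most $s$ elements. A base policy $\pi$ is given, with costs-to-go $J_{k,\pi}$ and Q-factors

$$Q_{k,\pi}(x,u)=E\big\{g_k(x,u,w_k)+J_{k+1,\pi}\big(f_k(x,u,w_k)\big)\big\}.$$

Until Section 4 we fix the stage and the state, and write $J$ and $Q(u)$. The base policy may be randomized: the agents draw controls $\hat u^\ell$ independently from distributions $\nu^\ell$, so that $J=E\{Q(\hat u)\}$.

### 1.1. The Two Rollout Algorithms

Standard rollout examines up to $s^m$ Q-factors and obtains the improvement

$$G=J-\min_u Q(u).$$

The multiagent rollout algorithm of Bertsekas [Ber19] examines at most $sm$. It calls the agents in an order $\sigma(1),\ldots,\sigma(m)$. Each agent minimizes the expected Q-factor over its own control, with its predecessors held at their choices and its successors following the base policy. Ties are broken by a fixed ranking of the agent's controls. We denote the result by $\tilde u$, and the improvement by

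$$F=J-E\{Q(\tilde u)\}.$$

Unless stated otherwise, $\sigma$ is uniformly random.

The cost improvement property of [Ber19] rests on the inequality $Q(\tilde u)\le J$, which holds for every order. Thus $0\le F\le G$. The computations reported there suggest that the two algorithms perform similarly. Our question is how small $F/G$ can be.

### 1.2. Aggregate Q-Factors

**Assumption 1.1:** The Q-factor has the form

$$Q(u)=E\Big\{\phi\Big(\sum_{\ell=1}^m Z^\ell(u^\ell,\omega^\ell)\Big)\Big\}.\tag{1.1}$$

Here $\omega^1,\ldots,\omega^m$ are independent, the values of $Z^\ell$ lie in a set of diameter at most $\delta_\ell$ in a separable Hilbert space, and $\phi$ is convex with Lipschitz constant $\Lambda$.

It suffices that $\phi$ have these properties on the closed convex hull of the possible sums, since it can then be extended to the whole space. We write

$$W=\sum_\ell\delta_\ell^2,\qquad \epsilon=\Lambda\sqrt W,\qquad a^\ell(u^\ell)=E\{Z^\ell(u^\ell,\omega^\ell)\}.$$

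Every function $Q$ has a representation (1.1), obtained by assigning orthonormal vectors to the agents' controls. The assumption is useful when $\epsilon$ is small.

We will prove our bounds for the relaxed improvement

$$\bar G=J-\min\Big\{\phi\Big(\sum_\ell a_*^\ell\Big)\ \Big|\ a_*^\ell\text{ in the convex hull of the values of }a^\ell\Big\}.\tag{1.2}$$

Jensen's inequality gives $\bar G\ge G$.

**Example 1.1 (Agents in a Common Environment)**

Let the state consist of an uncontrolled component $x_k^0$ and local states that evolve as

$$x_{k+1}^\ell=f_k^\ell(x_k^0,x_k^\ell,u_k^\ell,w_k^\ell).$$

All disturbances are independent and take finitely many values. The base policy of agent $\ell$ depends on $(x_k^0,x_k^\ell)$. There is no terminal cost, and the stage cost is

$$g_k\Big(x_k^0,\ \frac1m\sum_\ell z_k^\ell(x_k^0,x_k^\ell,u_k^\ell)\Big).$$

Each feature vector $z_k^\ell$ ranges over a set of diameter at most 1, and $g_k$ is convex and $L$-Lipschitz in its second argument. The agents may all be different. Peak load and absolute tracking error are costs of this type.

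Let $\omega^\ell$ collect the disturbances and future random draws of agent $\ell$. Let $Z^\ell$ be $1/m$ times its sequence of current and future features, viewed as a function of the path of $x^0$. Use the norm $\|y\|^2=\sum_tE\{|y_t|^2\}$, where the expectation is over that path. Then Assumption 1.1 holds with $\Lambda\le L\sqrt N$ and $\delta_\ell\le\sqrt N/m$, so

$$\epsilon\le NL/\sqrt m.$$

The spiders-and-fly problem of [Ber19] has this form if the fly ignores the spiders and each encounter leads to capture with probability $1-e^{-b/m}$. Given the paths, the fly survives to time $t$ with probability $\exp(-\frac bm\sum_\ell n_t^\ell)$, where $n_t^\ell$ counts the encounters of spider $\ell$.

## 2. MULTIAGENT ROLLOUT WITH A RANDOMIZED BASE POLICY

An agent cannot revoke its choice, and later choices may turn it into a bad one. In a random order, however, the agents that have not yet acted are a fair sample of the team. If the base policy randomizes, they can move against the earlier choices. Our main result measures how much this recovers. Let

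$$\theta(p)=1-p^{p/(1-p)}.$$

**Proposition 2.1:** Let Assumption 1.1 hold, and suppose that each $\nu^\ell$ gives every control of agent $\ell$ probability at least $p\in(0,1/2]$. Then

$$F\ \ge\ \theta(p)\,\bar G-\frac{8\epsilon}{\sqrt p}.\tag{2.1}$$

**Proof:** By translating $Z^\ell$ and $\phi$, we may assume that $Z^\ell(\hat u^\ell,\omega^\ell)$ has mean zero. Then $\|Z^\ell\|\le\delta_\ell$.

Let $R_j=\{\sigma(j),\ldots,\sigma(m)\}$ and $r_j=m-j+1$, and let $\mathrm{av}_j$ denote the average over $\ell\in R_j$. Given $\sigma(1),\ldots,\sigma(j-1)$, define

$$Y_j=\sum_{\ell\notin R_j}Z^\ell(\tilde u^\ell,\omega^\ell)+\sum_{\ell\in R_j}Z^\ell(\hat u^\ell,\omega^\ell).$$

Let $\psi(y)$ be the subgradient of $\phi$ at $y$ of least norm, so that $\|\psi(y)\|\le\Lambda$. With $\hat E$ denoting expectation over $\hat u$ and $\omega$ only, put

$$q_j=\hat E\{\phi(Y_j)\},\qquad \lambda_j=\hat E\{\psi(Y_j)\},\qquad y_j=\hat E\{Y_j\}=\sum_{\ell\notin R_j}a^\ell(\tilde u^\ell).$$

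Thus $q_1=J$ and $q_{m+1}=Q(\tilde u)$. Let $y_*=\sum_\ell a_*^\ell$ attain the minimum in Eq. (1.2), and define

$$\Gamma_j=E\{q_j\}-\phi(y_*),\qquad h_j^\ell=\max_v\big\{-\langle\lambda_j,a^\ell(v)\rangle\big\},\qquad H_j=E\{\mathrm{av}_j(h_j)\}.$$

We have $h_j^\ell\ge0$, because $a^\ell$ has mean zero under $\nu^\ell$. We will bound both the progress at step $j$ and the remaining gap in terms of $H_j$.

*(a) Progress at step $j$.* Fix $\ell\in R_j$. Let $Z$ be its summand in $Y_j$, and let $Z'$ be an independent copy of $Z$. By convexity,

$$\phi(Y_j-Z+Z')\ge\phi(Y_j)+\langle\psi(Y_j),Z'-Z\rangle.$$

Condition on $\hat u^\ell=v$. The left side still has mean $q_j$, and the term involving $Z'$ on the right has mean zero. Hence

$$q_j-\hat E\{\phi(Y_j)\mid\hat u^\ell=v\}\ \ge\ -\langle\lambda_j,a^\ell(v)\rangle-\hat E\{\langle\psi^\ell,Z\rangle\mid\hat u^\ell=v\},$$

where $\psi^\ell=\hat E\{\psi(Y_j)\mid\hat u^\ell,\omega^\ell\}-\lambda_j$. The conditioning event has probability at least $p$, so the last expectation is at most

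$$e_j^\ell=\delta_\ell\big(\hat E\{\|\psi^\ell\|^2\}/p\big)^{1/2}.$$

Thus if agent $\ell$ is called at step $j$, we have $q_j-q_{j+1}\ge h_j^\ell-e_j^\ell$.

By independence, the $\psi^\ell$ are projections of $\psi(Y_j)$ on mutually orthogonal subspaces of $L^2$. Therefore $\sum_\ell\hat E\{\|\psi^\ell\|^2\}\le\Lambda^2$, and

$$\sum_{\ell\in R_j}e_j^\ell\le\frac{\Lambda}{\sqrt p}\Big(\sum_{\ell\in R_j}\delta_\ell^2\Big)^{1/2}.$$

The sum in parentheses has mean $r_jW/m$. Since $\sigma(j)$ is uniform on $R_j$, we obtain

$$\Gamma_j-\Gamma_{j+1}\ge H_j-\frac{\epsilon}{\sqrt{p\,m\,r_j}}.\tag{2.2}$$

*(b) The remaining agents as a sample.* Suppose that vectors $b^\ell$, $\ell\in R_i$, are determined by $\sigma(1),\ldots,\sigma(i-1)$ and satisfy $\|b^\ell\|\le\delta_\ell$. For $j\ge i$, the set $R_j$ is conditionally a uniform sample from $R_i$. The variance bound for sampling without replacement gives

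$$E\big\{\|\mathrm{av}_j(b)-\mathrm{av}_i(b)\|^2\big\}\le\frac{W}{m\,r_j}.\tag{2.3}$$

For $\ell\in R_i$, let $b_i^\ell$ be the value of $a^\ell$ at the control that agent $\ell$ would choose if called at step $i$. Then $y_j=\sum_{i<j}b_i^{\sigma(i)}$, so

$$y_j-y_*=\sum_{i<j}\mathrm{av}_j(b_i)-m\,\mathrm{av}_j(a_*)+d_j,\tag{2.4}$$

where

$$d_j=\sum_{i<j}\big(b_i^{\sigma(i)}-\mathrm{av}_i(b_i)\big)+\sum_{i<j}\big(\mathrm{av}_i(b_i)-\mathrm{av}_j(b_i)\big)+m\big(\mathrm{av}_j(a_*)-\mathrm{av}_1(a_*)\big).$$

The first sum consists of martingale differences, each with second moment at most $W/m$. Equation (2.3) applies to each of the other terms. The triangle inequality in $L^2$ yields

$$E\{\|d_j\|\}\le\sqrt W+2m\sqrt{W/(m r_j)}\le3\sqrt{mW/r_j}.\tag{2.5}$$

*(c) The remaining gap.* Let $\kappa=(1-p)/p$. For any control $v$ of agent $\ell$, the zero mean property gives

$$\nu^\ell(v)\langle\lambda_j,a^\ell(v)\rangle=-\sum_{v'\ne v}\nu^\ell(v')\langle\lambda_j,a^\ell(v')\rangle\le\big(1-\nu^\ell(v)\big)h_j^\ell.$$

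It follows that $\langle\lambda_j,b_i^\ell\rangle\le\kappa h_j^\ell$. Also $-\langle\lambda_j,a_*^\ell\rangle\le h_j^\ell$, by the definition of $h_j^\ell$.

Convexity and the bound $\hat E\{\|Y_j-y_j\|^2\}\le W$ imply

$$q_j-\phi(y_*)\le\hat E\{\langle\psi(Y_j),Y_j-y_*\rangle\}\le\langle\lambda_j,y_j-y_*\rangle+\epsilon.$$

Substituting Eq. (2.4) and using Eq. (2.5), we get

$$\Gamma_j\le\big(m+\kappa(j-1)\big)H_j+4\epsilon\sqrt{m/r_j}.\tag{2.6}$$

*(d) The recursion.* Equations (2.2) and (2.6) combine to give

$$\Gamma_{j+1}\le\Big(1-\frac1{m+\kappa(j-1)}\Big)\Gamma_j+\frac{(4+p^{-1/2})\epsilon}{\sqrt{m\,r_j}}.$$

The $m$ factors lie in $[0,1]$, and their product is at most

$$\exp\Big(-\int_0^m\frac{dt}{m+\kappa t}\Big)=(1+\kappa)^{-1/\kappa}=1-\theta(p).$$

Since $\sum_j(mr_j)^{-1/2}\le2$, the error terms add up to at most $(8+2p^{-1/2})\epsilon\le8\epsilon/\sqrt p$. Finally, $\Gamma_1=\bar G$ and $\Gamma_{m+1}=\bar G-F$. **Q.E.D.**

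For the uniformly random base policy, the fraction is $1-s^{-1/(s-1)}$. This is $1/2$ for two controls, and about $0.33$ for the five moves of a spider. It does not depend on the number of agents, the dimension of the aggregate, or the curvature of $\phi$.

With a randomized base policy, multiagent rollout is the method of conditional expectations. Costello, Shapira, and Tetali [CST11] studied that method in random order for MAX-SAT. The recursion in part (d) is analogous to the differential inequality for the continuous greedy algorithm [CCP11].†

> † For real controls and smooth $Q$, one pass over the agents is an epoch of randomly permuted coordinate descent; see [OsZ15], [KLY25], [Tig26]. The relative decrease guaranteed there deteriorates with a condition number. Work on one round of best responses, such as [MiV04] and [KST18], compares total values rather than improvements. Random-order allocation with convex costs is treated in [AgD15] and [GMM18] by specially designed algorithms. We know of no earlier bound of the form (2.1).

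We next show that the constant cannot be increased, even with $G$ in place of $\bar G$.

**Example 2.1 (Sharpness of the Constant)**

Divide the agents into $n$ equal groups, numbered $0,\ldots,n-1$. The controls are 0 and 1, and the base policy uses 1 with probability $p$. Let $y^i$ be the fraction of group $i$ that uses 1. Put $t_i=i/n$ and $r(t)=p+(1-p)t$, and define

$$\beta_0=1,\qquad\beta_{i+1}=\beta_i\Big(1-\frac p{n\,r(t_i)}\Big)-\frac2{n^2},\qquad c_i=\frac{\beta_i}{r(t_i)}.$$

As $n\to\infty$,

$$\beta_n\to\exp\Big(-\int_0^1\frac{p\,dt}{r(t)}\Big)=1-\theta(p).$$

Fix $n$ large enough that the $\beta_i$ are positive. They are then decreasing, and $c_i\le c_0=1/p$. Consider the one-stage problem with cost

$$Q=\max_i c_iy^i-n^{-2}\sum_iy^i.$$

As $m\to\infty$, we have $\epsilon\to0$ and $J\to1-p/n$. Also $G\ge J$, since $Q=0$ when all agents use 0.

Let $\bar y^i(t)$ be the conditional mean of $y^i$ after $tm$ agents have acted. Suppose that the next agent belongs to group $i$, and that

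$$c_h\bar y^h(t)\ge c_i\bar y^i(t)+n^{-2}\quad\text{for some }h.\tag{2.7}$$

All conditional variances are at most $n/m$. By Chebyshev's inequality, group $i$ then attains the maximum with probability $o(1)$, uniformly over such histories and over the agent's choice. Using 1 instead of 0 changes the expected Q-factor by at most $(n/m)(o(1)-n^{-2})$. So for large $m$ the agent chooses 1.

Let $\zeta=p/(4n^2)$. With probability tending to 1, the fraction of each group that has acted by time $t$ is within $\zeta$ of $t$, for all $t$. Fix such an order. We claim that every member of group $i$ among the first $t_im$ agents chooses 1.

The claim is vacuous for $i=0$. Suppose it holds for every group $h<i$. Then $\bar y^h(t_h)\ge r(t_h)-\zeta$, and each later member of group $h$ lowers $\bar y^h$ by at most $pn/m$. Thus for $t\in[t_h,t_{h+1}]$,

$$c_h\bar y^h(t)\ge c_h\big(r(t_h)-p/n-3\zeta\big)\ge\beta_{h+1}+\frac5{4n^2}.\tag{2.8}$$

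On the other hand, for $t\le t_i$,

$$c_i\bar y^i(t)\le c_i\big(r(t_i)+\zeta\big)\le\beta_i+\frac1{4n^2}.$$

Since $\beta_{h+1}\ge\beta_i$, Eq. (2.7) holds throughout $[0,t_i]$. This proves the claim.

Equation (2.8) with $h=n-1$ and $t=1$ now gives $Q(\tilde u)\ge\beta_n-1/n$. As $Q$ is bounded,

$$\limsup_{m\to\infty}F/G\le1-\beta_n+1/n,$$

and the right side tends to $\theta(p)$ as $n\to\infty$.

The example covers any number $s\le1/p$ of controls, by splitting control 0 into $s-1$ equally likely copies. A random relabeling of the agents also shows that no distribution over orders, chosen without regard to the problem, has a better constant.

## 3. ROLLOUT VARIANTS - OTHER ORDERS AND DETERMINISTIC BASE POLICIES

Optimization of the agent order is suggested in [Ber19]. The rule used in [BKB20] calls next the agent that can reach the smallest Q-factor. Random reshuffling is used in [EPL22]. The following example shows that greedy optimization of the order can destroy the guarantee.

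**Example 3.1 (Failure of Fixed and Greedy Orders)**

Let the base policy be uniform on $\{0,1\}$, and let $1/\eta\ge4$ be an integer. There are two groups, of sizes $m_1$ and $m_2=4m_1/\eta$. With $y_i$ denoting the fraction of group $i$ that uses 1, let

$$Q=\max\{2y_2-\eta y_1,\ (1-3\eta)y_1\}.$$

The minimum of $Q$ is 0. As $m\to\infty$, we have $J\to1-\eta/2$ and $\epsilon\to0$.

Until a member of group 2 acts, $y_2>1/2-\eta$ with probability $1-o(1)$. On that event the first term is the larger one, whatever $y_1$ is. So a member of group 1 gains $(\eta-o(1))/(2m_1)$ by choosing 1, while a member of group 2 can gain at most $1/m_2=\eta/(4m_1)$.

The greedy rule therefore calls all of group 1 first, and ends with $y_1=1$ and $Q\ge1-3\eta$. It retains at most the fraction $3\eta$, as does any fixed order that starts with group 1. A random order retains at least $1/2-o(1)$.

### 3.1. Escaping from an Agent-by-Agent Optimal Control

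A deterministic base policy admits no general guarantee. Take two equal groups, base control 1, and

$$Q=\max\{y_1,y_2\}-(y_1+y_2)/4.$$

Every unilateral change raises the cost, so $F=0$, while $G=1/2$.

Proposition 2.1 offers a way out, because it concerns only the function $Q$ and the distributions $\nu^\ell$. Let $s\ge2$ and $p\le1/s$. At the current stage only, let $\nu^\ell$ use the base control with probability $1-sp$, and a uniformly random control otherwise.

Put $B=\max_uQ(u)-J$. Convexity and the Lipschitz bound show that this randomization raises the expected Q-factor by at most $spB+\epsilon$. Hence the improvement over the original deterministic control is at least

$$\theta(p)G-\big(1-\theta(p)\big)spB-9\epsilon/\sqrt p.$$

We have $\theta(p)\ge(1-\theta(p))\,p\ln(1/p)$ and $1-\theta(p)\ge1/2$. So if $G>0$ and $\ln(1/p)\ge1+sB/G$, the improvement is at least $pG/2-9\epsilon/\sqrt p$. The factor $\ln(1/p)$ is what makes the randomization pay for itself. Applying the better of $\tilde u$ and the base control preserves exact cost improvement.

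### 3.2. Quadratic Coupling

We now return to the unmodified algorithm with a deterministic base policy, and suppose that

$$Q(u)=J+\Big\|\sum_\ell a^\ell(u^\ell)\Big\|^2+\sum_\ell c^\ell(u^\ell),\tag{3.1}$$

where $a^\ell$ and $c^\ell$ vanish at the base control. Example 1.1 has this form when the $g_k$ are convex quadratic, since the variances and the linear terms separate by agent.

In this subsection we require only $\|a^\ell\|\le\delta_\ell$, and the $c^\ell$ are arbitrary. We write $W=\sum_\ell\delta_\ell^2$ and $D=\sum_\ell\delta_\ell$. The relaxed improvement is

$$\bar G=\max\Big\{-\Big\|\sum_\ell a_*^\ell\Big\|^2-\sum_\ell c_*^\ell\Big\},$$

where $(a_*^\ell,c_*^\ell)$ ranges over the convex hull of the values of $(a^\ell,c^\ell)$. For contributions of size $O(1/m)$, we have $D=O(1)$ and $W=O(1/m)$.

**Proposition 3.1:** For every $\eta>0$ there is a constant $C\ge1$, depending only on $\eta$, such that whenever Eq. (3.1) holds and $\bar G>0$,

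$$F\ \ge\ \frac{\bar G}{C+(\frac14+\eta)\ln(1+D^2/\bar G)}-CW.\tag{3.2}$$

The proof treats the pass as a subgradient method in the space of aggregates. We borrow the comparison with averages of earlier iterates from the last-iterate analyses of Shamir and Zhang [ShZ13] and Zamani and Glineur [ZaG23].

**Proof:** Let $a_j$ be the vector chosen at step $j$, and let $y_j=a_1+\cdots+a_{j-1}$. At aggregate $y$, agent $\ell$ gains

$$\Delta^\ell(y)=\max_v\big\{-2\langle y,a^\ell(v)\rangle-\|a^\ell(v)\|^2-c^\ell(v)\big\}\ge0.$$

Put $F_j=E\{\Delta^{\sigma(j)}(y_j)\}$, so that $F=\sum_jF_j$.

For $i\le j$, the agents $\sigma(i)$ and $\sigma(j)$ have the same distribution given the first $i-1$ agents. Hence

$$E\{\Delta^{\sigma(j)}(y_i)\}=F_i.\tag{3.3}$$

Using the control chosen at step $j$ as a candidate in $\Delta^{\sigma(j)}(y_i)$, we obtain

$$2E\{\langle y_j-y_i,a_j\rangle\}\le F_i-F_j.\tag{3.4}$$

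*(a) An average of the aggregates stays small.* Fix $\zeta\in(0,1]$ and $\xi>0$, and put

$$b=1+1/\zeta,\qquad n=\lceil m/2\rceil,\qquad\gamma_j=\frac b{j+\xi m+b-1}.$$

Starting from $z_0=0$ and $\bar F_0=F_1$, define

$$z_j=(1-\gamma_j)z_{j-1}+\gamma_jy_j,\qquad\bar F_j=(1-\gamma_j)\bar F_{j-1}+\gamma_jF_j.$$

Then $(z_j,\bar F_j)$ is a convex combination of the pairs $(y_i,F_i)$, $i\le j$.

Let $e_j=y_{j+1}-z_j$, so that $e_0=0$ and $y_j-z_j=(1-\gamma_j)e_{j-1}$. Averaging Eq. (3.4) over $i$ gives

$$E\{\|e_j\|^2\}\le(1-\gamma_j)^2E\{\|e_{j-1}\|^2\}+\bar F_j-F_j+E\{\|a_j\|^2\}.$$

By the choice of $\gamma_j$,

$$\bar F_j-F_j=\zeta\big(F_j+(j-1+\xi m)\bar F_{j-1}-(j+\xi m)\bar F_j\big).$$

Write $S=F+\xi mF_1+W/\zeta$ and $t=(n+\xi m)\bar F_n$. Summing over $j\le n$, we find

$$\sum_{j=2}^n\gamma_j(2-\gamma_j)E\{\|e_{j-1}\|^2\}\le\zeta(S-t).$$

In particular $t\le S$. Now $z_n=\sum_{j=2}^n\gamma_je_{j-1}$, and $\gamma_j/(2-\gamma_j)\le b/(2(j-1+\xi m))$. The Cauchy-Schwarz inequality therefore yields

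$$E\{\|z_n\|^2\}\le K(S-t),\qquad K=\frac{1+\zeta}2\ln\Big(1+\frac1{2\xi}\Big).\tag{3.5}$$

*(b) Comparison with the optimum.* Let $(a_*^\ell,c_*^\ell)$ attain $\bar G$, and let $y_*=\sum_\ell a_*^\ell$. For all $y$,

$$\Delta^\ell(y)\ge-2\langle y,a_*^\ell\rangle-\delta_\ell^2-c_*^\ell.$$

Insert this in Eq. (3.3) with $j=n$, and average over $i$. This gives

$$m\bar F_n\ge\bar G+\|y_*\|^2-W-2E\{\langle z_n,m\,\mathrm{av}_n(a_*)\rangle\}.$$

The vector $m\,\mathrm{av}_n(a_*)$ has mean $y_*$, and by Eq. (2.3) its variance is at most $2W$. Using $2\langle z,v\rangle\le\|z\|^2+\|v\|^2$, we conclude that if $K\ge2$, then

$$\bar G-3W\le m\bar F_n+E\{\|z_n\|^2\}\le2t+K(S-t)\le KS.\tag{3.6}$$

*(c) Choice of parameters.* Mix each agent's best response at $y=0$ with its base control, with weights $r$ and $1-r$. This shows that $\bar G\ge rmF_1-r^2D^2$. Let $\rho=D/\sqrt{\bar G}$ and $\chi=1+2\rho$. Taking $r=1/(1+\rho)$ gives $mF_1\le\chi\bar G$.

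Put $X=e^4\chi/\zeta^2$, and choose $\xi$ so that $1+1/(2\xi)=X^{1+\zeta}$. Then $K=\frac12(1+\zeta)^2\ln X\ge2$ and $\xi\le X^{-1-\zeta}$. Since $\ln X\le X^\zeta/\zeta$, we have

$$K\xi\chi\le2\zeta e^{-4}\le\zeta/(1+\zeta).$$

Equation (3.6) now yields

$$F\ge\frac{4\bar G}{(1+\zeta)^3\ln X^2}-(2+1/\zeta)W.$$

As $\chi^2\le5(1+\rho^2)$, Eq. (3.2) follows when $(1+\zeta)^3\le1+4\eta$. **Q.E.D.**

The bound is trivial unless $\bar G\ge W$, and $D^2\le mW$. So the logarithm in Eq. (3.2) may always be replaced by $\ln(1+m)$. The coefficient $1/4$ cannot be lowered, however the order is chosen.

**Example 3.2 (A Logarithmic Loss in Every Order)**

Fix $D\ge3$. The agents are identical, with controls $v\in[0,1]$, base control 0, and

$$a(v)=\frac{Dv}m,\qquad c(v)=\frac{2D}m(v\ln v-v)-\Big(\frac{Dv}m\Big)^2.$$

At aggregate $y\ge0$ the best control is $e^{-y}$, with gain $2De^{-y}/m$. So in every order,

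$$y_{j+1}=y_j+(D/m)e^{-y_j},\qquad F=2y_{m+1}.$$

This is Euler's method for $\dot y=De^{-y}$, and $F\to2\ln(1+D)$ as $m\to\infty$. To make the control set finite, keep only $0$, $(\ln D)/D$, and the controls $e^{-y_j}$.

If all agents use the control $y/D$, the improvement is

$$-y^2+2y\ln D+2(y-y\ln y)+y^2/m.$$

Taking $y=\ln D$ gives $G\ge\ln^2D-2\ln D\ln\ln D$. Convexity of $v\ln v$ and the inequality $y-y\ln y\le1$ give $\bar G\le\ln^2D+2+D^2/m$.

Let $m\to\infty$, so that $W=D^2/m\to0$, and then let $D\to\infty$. We obtain $G/\bar G\to1$ and

$$\frac FG=\frac{4+o(1)}{\ln(D^2/\bar G)}.$$

## 4. COST OF THE ROLLOUT POLICY - DISCOUNTED AND LINEAR-QUADRATIC PROBLEMS

We now apply multiagent rollout at every stage, each time with a fresh random order.

### 4.1. Infinite Horizon Discounted Problems

Consider the stationary version of Example 1.1 with finitely many states and discount factor $\alpha\in(0,1)$. Weighting stage $t$ by $\alpha^t$ in the norm gives $\epsilon\le L/((1-\alpha)\sqrt m)$. Let $J^*$ be the optimal cost over all policies, including centralized ones.

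**Proposition 4.1:** Let the stationary base policy $\mu$ use every control with probability at least $p\in(0,1/2]$. The multiagent rollout policy $\tilde\mu$ satisfies $J_{\tilde\mu}\le J_\mu$ and

$$\|J_{\tilde\mu}-J^*\|_\infty\le\big(1-(1-\alpha)\theta(p)\big)\|J_\mu-J^*\|_\infty+\frac{8L}{(1-\alpha)\sqrt{pm}}.$$

**Proof:** Let $T$ and $T_{\tilde\mu}$ be the Bellman operators. At each state, $F=J_\mu-T_{\tilde\mu}J_\mu\ge0$ and $G=J_\mu-TJ_\mu$. Monotonicity gives $J_{\tilde\mu}\le T_{\tilde\mu}J_\mu\le J_\mu$. By Prop. 2.1,

$$J_{\tilde\mu}\le\big(1-\theta(p)\big)J_\mu+\theta(p)TJ_\mu+8\epsilon/\sqrt p.$$

Subtract $J^*$ and use $\|TJ_\mu-J^*\|_\infty\le\alpha\|J_\mu-J^*\|_\infty$. **Q.E.D.**

The corresponding bound for standard rollout has 1 in place of $\theta(p)$, and no additive term.

### 4.2. Linear Systems with Quadratic Cost

The two rollout policies visit different states, so a comparison at each state does not by itself compare their total costs. For linear systems we can take this further step. Let

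$$x_{k+1}=A_kx_k+\sum_\ell b_k^\ell(u_k^\ell)+w_k,$$

where the control sets are finite and state-independent. The $w_k$ are independent, unaffected by the controls, and take finitely many values. The cost is

$$\sum_{k=1}^N\|x_k-\bar x_k\|_{M_k}^2+\sum_{k=0}^{N-1}\sum_\ell c_k^\ell(u_k^\ell),$$

where the targets $\bar x_k$ are given, $M_k\succeq0$, and $\|x\|_M^2=x'Mx$.

The base policy is open-loop, and may randomize independently across agents and stages. Define $P_N=M_N$ and $P_k=M_k+A_k'P_{k+1}A_k$. We assume that for some $\tau\ge1$,

$$P_k\preceq\tau M_k,\qquad k=1,\ldots,N.$$

Conditions of this kind are familiar from relaxed dynamic programming [LiR06]. For example, if $M_k=M$ and $A_k'MA_k\preceq\rho M$ with $\rho<1$, we may take $\tau=1/(1-\rho)$ for every horizon.

**Proposition 4.2:** Suppose that at every state reachable at stage $k$, we have $F\ge\theta\bar G-e_k$, for constants $\theta>0$ and $e_k$. Then the multiagent rollout policy $\tilde\pi$ satisfies

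$$J_\pi(x_0)-J_{\tilde\pi}(x_0)\ \ge\ \frac\theta{4\tau-2}\big(J_\pi(x_0)-J^*(x_0)\big)-\sum_{k=0}^{N-1}e_k.\tag{4.1}$$

**Proof:** By shifting $w_k$ and the costs, assume that $b_k^\ell$ and $c_k^\ell$ have mean zero under the base policy. Put $v=\sum_\ell b_k^\ell(u^\ell)$ and $c=\sum_\ell c_k^\ell(u^\ell)$. The function $J_{k+1,\pi}$ is $\|x\|_{P_{k+1}}^2$ plus an affine function. Therefore $J_{k,\pi}(x)-Q_{k,\pi}(x,u)$ equals

$$I_k(x,v,c)=V_k-\|v\|_{P_{k+1}}^2-2v'(P_{k+1}A_kx+d_k)-c,$$

for some vector $d_k$ and constant $V_k\ge0$.

The relaxed improvement $\bar G_k(x)$ is the maximum of $I_k(x,\cdot,\cdot)$ over the convex hull of the feasible pairs $(v,c)$. This hull contains 0. For any vector $\xi$, completing the square gives

$$I_k(x+\xi,v,c)\le2I_k(x,v/2,c/2)+2\|A_k\xi\|_{P_{k+1}}^2\le2\bar G_k(x)+2\|A_k\xi\|_{P_{k+1}}^2.\tag{4.2}$$

Fix the disturbances and the agent orders. Let $\tilde x_k$ be the trajectory of $\tilde\pi$, and let $\tilde x_k+\xi_k$ be that of an optimal policy, so that $\xi_0=0$. Mix the two sequences of triples $(x,v,c)$ with weights $1-t$ and $t$, and let $I(t)$ be the sum of the $I_k$ along the mixture. It is quadratic in $t$, with leading coefficient $-R$, where

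$$R=\sum_{k=0}^{N-1}\big(\|\xi_{k+1}\|_{P_{k+1}}^2-\|A_k\xi_k\|_{P_{k+1}}^2\big)=\sum_{k=1}^N\|\xi_k\|_{M_k}^2.$$

Multiagent rollout never raises the Q-factor, so $I(0)\ge0$. Using Eq. (4.2) and $A_k'P_{k+1}A_k\preceq(\tau-1)M_k$ for $k\ge1$, we obtain

$$tI(1)+t(1-t)R\le I(t)\le2\sum_k\bar G_k(\tilde x_k)+2t^2(\tau-1)R.$$

For $t=1/(2\tau-1)$ the terms in $R$ cancel, and

$$I(1)\le(4\tau-2)\sum_k\bar G_k(\tilde x_k).$$

By telescoping, $E\{I(1)\}=J_\pi(x_0)-J^*(x_0)$ and $E\{I(0)\}=J_\pi(x_0)-J_{\tilde\pi}(x_0)$. The hypothesis gives $E\{I(0)\}\ge\theta E\{\sum_k\bar G_k(\tilde x_k)\}-\sum_ke_k$, and Eq. (4.1) follows. **Q.E.D.**

Our earlier results supply the hypothesis in two cases:

(a) If the base policy uses every control with probability at least $p$, Prop. 2.1 gives $\theta=\theta(p)$ and $e_k=8\epsilon_k/\sqrt p$. Here $\epsilon_k$ bounds $\epsilon$ over the states reachable at stage $k$.

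(b) If the base policy is deterministic, Prop. 3.1 gives $\theta=1/(C+\ln(1+m))$ and $e_k=CW_k$. Here $C$ is an absolute constant and $W_k$ is the value of $W$ at stage $k$.

Standard rollout costs at least $J^*(x_0)$, so Eq. (4.1) also compares the costs attained by the two rollout policies. The factor depends on the horizon only through $\tau$.

## 5. CONCLUDING REMARKS

For many small agents with convex coupling, one pass in random order from a randomized base policy retains, in the worst case, exactly the fraction $1-p^{p/(1-p)}$ of the standard rollout improvement. Both kinds of randomness are needed. With a deterministic base policy and quadratic coupling, the worst-case fraction is asymptotically $4/\ln(D^2/\bar G)$, and no choice of order improves it.

These sharp statements concern one stage. We have compared the total costs of the two policies only for linear-quadratic problems, and we do not claim that the factor $4\tau-2$ is optimal. We have also assumed exact Q-factors. Finally, the additive terms can make the bounds vacuous when a single agent has a large effect on the cost, as when a spider captures the fly with certainty.
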